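\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\hd}{herdisc}

\title{\bf How Much Data Can a Shared Model Buy?\\
\large A Characterization by Shattering, up to Logarithmic Factors}
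\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Accuracy shaping prevents free-riding in federated learning by tying each agent's accuracy to her contribution. It presumes that the server can set these accuracies separately, which may be impossible when everyone receives the same model. We allow an arbitrary known convex set of achievable accuracy profiles, growing with the total amount of verified data. Agents obtain accuracy only from the server. Their costs are private, and the server knows a quantile of each cost but not their correlation. We show that the data the server can guarantee is governed by a weighted \emph{fat-shattering dimension}: the size of the largest box in a coordinate projection of the achievable set. Shaping accuracy on this box, and letting everyone else free-ride, is optimal up to a polylogarithmic factor in the costs. The impossibility holds for every Bayes--Nash equilibrium of every mechanism, even if agents merely drop out independently at rates that are uncertain by one percent. When the learning curve has saturated, the optimal guarantee is the hereditary discrepancy of the set up to logarithmic factors, whereas exactly known rates would give its Rademacher complexity.
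\end{abstract}

\section{Introduction}

A trained model can be copied as freely as the data behind it, and this makes federated learning hard to sustain. Karimireddy, Guo and Jordan~\cite{kgj} showed that if the server hands the pooled model to everyone, only the cheapest agent collects data. Their remedy, \emph{accuracy shaping}, gives each agent a separate model whose accuracy rises with her contribution. With known costs it maximizes the data collected, which then grows linearly in the number of agents.

Standard federated learning, however, produces \emph{one} model. It is broadcast during training and often published afterwards. The server still has some leverage. It can threaten to degrade the model for everybody. If agents care about different distributions, it can also reweight the objective, neglect the inputs that matter to free-riders, or make groups compete for the model's attention. Each of these choices affects many agents at once, in a way that depends on how their tasks overlap. This leads to our question:
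\begin{quote}
\emph{Given the accuracy profiles that a server is able to produce, how much data can it collect from agents with private costs, and which mechanism should it use?}
\end{quote}

\paragraph{Motivating example.} A funder asks a thousand hospitals to label scans from a public archive, and requires that the resulting model be open. The hospitals see the same ten conditions in different proportions. About half of them have staff to spare, but nobody knows which half. Since no two hospitals have the same case mix, one might hope that a clever reweighting scheme gives each a reason to take part. We show that no scheme guarantees more than the order of ten hospitals' worth of labels, however many hospitals there are.

\subsection{Contribution and summary of results}

Let $\cA(M)\subseteq[0,1]^n$ be the convex set of accuracy profiles achievable with $M$ data points. Agents get accuracy only from the server. The server knows these sets, and knows that agent $i$'s cost per point is at most $\bar c_i$ with probability at least $p$, a constant (Sec.~\ref{sec:model}). The \emph{shaping capacity} $\Xi(M)$ is the largest value of $\sum_{i\in S}\gamma_i/\bar c_i$ such that the projection of $\cA(M)$ onto the agents in $S$ contains a box with sides $\gamma_i$. Put
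\[
D(\lambda)=\sup_{M\ge0}\ \big(\lambda\,\Xi(M)-M\big).
\]
\begin{itemize}
\item A simple mechanism that shapes accuracy on one box guarantees expected data arbitrarily close to $D(p)$, using weakly dominant strategies, however the costs are correlated (Theorem~\ref{thm:box}).
\item Our main result is the converse. For some prior consistent with the server's knowledge, no Bayes--Nash equilibrium of any mechanism collects more than $D(O(\log^5N))+O(1/N)$ in expectation, where $N=\max\{n,\sum_i1/\bar c_i\}$ (Theorem~\ref{thm:main}). Multiplying $\lambda$ by a factor is the same as dividing all costs by it. So collective threats, contests and all other devices together are worth at most a polylogarithmic discount on the cost of data.
\item If $\cA(M)$ does not depend on $M$, the best guarantee lies between $p\,\Xi$ and $O(\log^4n)\,\Xi$. One logarithm is necessary (Proposition~\ref{prop:log}). Up to logarithms, this guarantee is the hereditary discrepancy of $\cA$ (Proposition~\ref{prop:disc}). With independent dropouts at known rates the optimum is instead a Rademacher complexity, which can be of order $\sqrt n$ times larger (Proposition~\ref{prop:rad}).
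\item If there is one model, the agents' distributions are mixtures of $d$ components, and all $\bar c_i$ equal $\bar c$, the best guarantee is $O(d/\bar c)$ for every $n$ and every model class (Corollary~\ref{cor:mix}).
\end{itemize}
Catastrophic free-riding and accuracy shaping in~\cite{kgj} correspond to the two extreme shapes of $\cA(M)$, a segment and a cube. The theorem covers all convex shapes. Its main ingredient is a geometric statement (Lemma~\ref{lem:body}): for any convex set $K$ of small metric entropy, the unit cube contains a convex body whose volume grows slowly when $K$ is added to it.

\subsection{Related Work}

\paragraph{Incentives for data sharing.} We take the data-maximization objective, the linear utilities and the idea of accuracy shaping from~\cite{kgj}. Shaping has been extended to heterogeneous experimental designs~\cite{hkj} and to nonlinear payoffs with monetary rewards~\cite{bornstein}. Other mechanisms ration the data each agent receives~\cite{hpy} or deter fabrication~\cite{czk,clinton}. These mechanisms rely on treating agents individually. For a common model and heterogeneous agents, \citet{blum} and \citet{pss} study equilibria with known costs, and the latter use payments to elicit distributions. We know of no earlier characterization for general sets of achievable profiles with private, correlated costs.

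\paragraph{Public goods.} The closest results concern a single public project, where the achievable set is a segment. With known values, a threat to cancel the project can fund it~\cite{bl}. With independent private values, the average influence of an agent is $O(1/\sqrt n)$~\cite{mp,as}, and \citet{gnr} express the optimal revenue through Myerson's theory~\cite{myerson} and Boolean analysis. Proposition~\ref{prop:rad} is the same calculation for a general set. That uncertainty about a common rate lowers the chance of being pivotal to $O(1/n)$ is classical in voting~\cite{cr}. Our main theorem is a version of this phenomenon for an arbitrary convex set of outcomes, where the uncertainty has to be tailored to the set. Other forms of robustness for a single public good appear in~\cite{neeman,bd}. Worst-case analysis over correlations follows \citet{carroll}.

\paragraph{Shattering, discrepancy and isoperimetry.} We use the entropy bound of \citet{abch}, and the observation that shattering by a convex class amounts to a box in a projection~\cite{rv}. Discrepancy is related to shattering of the convex hull in~\cite{mendelson} and to volumes in~\cite{dntt}. Proposition~\ref{prop:disc} is assembled from ideas in these works, and we do not claim it as new. Writing total influence as a derivative in the rates is familiar from fingerprinting arguments~\cite{dssuv}. Lemma~\ref{lem:body} bounds an anisotropic Cheeger constant of the cube in the sense of~\cite{kn}. Such constants were recently used for vector balancing in~\cite{gfl}.

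\section{Modeling a Shared Release}\label{sec:model}

Throughout, $n\ge2$ is the number of agents and $C$ denotes an absolute constant that may change from line to line.

\subsection{Learning problem}

After collecting $M\ge0$ data points, the server makes a \emph{release}: one model, several models, or nothing. A release gives agent $i$ an accuracy $x_i\in[0,1]$, and we call $x$ its profile. Releasing nothing has profile $0$.

\begin{definition}[Learning environment]
An environment is a family of compact convex sets $\cA(M)\subseteq[0,1]^n$ with $0\in\cA(M)\subseteq\cA(M')$ for $0\le M\le M'$. It is \emph{saturated} if $\cA(M)$ is the same set $\cA$ for all $M$.
\end{definition}

Convexity says that the server may randomize, and nesting says that it may ignore data. As in~\cite{kgj}, dataset sizes are real numbers, data is verified, and only the total amount matters. The last assumption is natural when agents label points that the server picks from a public pool. Unlike in~\cite{kgj}, agents may value the same model differently.

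\begin{example}[Two extremes]\label{ex:extremes}
Let $a(M)$ be a non-decreasing learning curve. If each agent can be sent her own model, then $\cA(M)=[0,a(M)]^n$, which is the feasibility condition of~\cite{kgj}. If identical agents share one model, then $\cA(M)=\{(t,\dots,t):0\le t\le a(M)\}$.
\end{example}

\begin{example}[Covariate shift]\label{ex:gate}
Agent $i$ draws inputs from a distribution $P_i$ on a finite set. The pooled model has accuracy $a(M)$ on every input, and the server can make it abstain on input $z$ with probability $1-h(z)$. Then $\cA(M)$ consists of the profiles $x_i=a(M)\sum_zh(z)P_i(z)$ with $0\le h\le1$.
\end{example}

\subsection{Interaction between agents and server}

Agent $i$ privately knows her cost $c_i\in(0,\infty]$. If she contributes $m_i$ points, her utility is $x_i-c_im_i$, with $\infty\cdot0=0$. The cost vector is drawn from a prior. The server knows numbers $\bar c_i\in(0,\infty)$ and $p\in(0,1)$ such that
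\begin{equation}\label{eq:adm}
\Pr[c_i\le\bar c_i]\ge p\qquad\text{for every }i .
\end{equation}
We call any prior satisfying~\eqref{eq:adm} \emph{admissible}. For example, $\bar c_i$ may be a median cost.

\begin{definition}[Mechanism]
A mechanism is any game among the agents, possibly randomized and with many rounds, whose outcome consists of contributions $m_i\ge0$ and a profile $x\in\cA(M)$, where $M=\sum_im_i$. The available strategies do not depend on the costs, and each agent has a strategy under which she contributes nothing.
\end{definition}

An agent who contributes nothing still enjoys the release. Uncertainty about costs is what makes this a problem. With known costs the server could demand $x_i/c_i$ points from everyone and threaten to release nothing if anyone refuses.

\section{Accuracy Shaping on a Box}\label{sec:box}

Even with a single model, there may be a subset of agents whose accuracies can be moved separately within some range.

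\begin{definition}[Shaping capacity]
A \emph{box} in $\cA(M)$ consists of a set $S\subseteq[n]$ and numbers $b_i,\gamma_i\ge0$ for $i\in S$ such that for every $Y\subseteq S$ some $x^Y\in\cA(M)$ satisfies
\[
x^Y_i=b_i+\gamma_i\one\{i\in Y\}\qquad\text{for all }i\in S .
\]
The shaping capacity $\Xi(M)$ is the maximum of $\sum_{i\in S}\gamma_i/\bar c_i$ over all boxes. We write $\Xi(\infty)=\sup_M\Xi(M)$ and $D(\lambda)=\sup_M(\lambda\Xi(M)-M)$.
\end{definition}

Nothing is required of the accuracies outside $S$. The function $\Xi$ is non-decreasing and at most $\sum_i1/\bar c_i$. In a saturated environment it is a constant, and $D(\lambda)=\lambda\Xi$.

Fix a target $M_0$ and a box attaining $\Xi(M_0)$. The \emph{box mechanism} asks each $i\in S$ whether she pledges the quota $\gamma_i/\bar c_i$. Let $Y$ be the set of agents who pledge. If their quotas sum to at least $M_0$, it collects the quotas and releases $x^Y$. Otherwise it collects and releases nothing.

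\begin{theorem}[Guarantee of the box mechanism]\label{thm:box}
Pledging is weakly dominant for every $i\in S$ with $c_i\le\bar c_i$. If these agents pledge then, under every admissible prior and whatever the others do,
\[
\E M\ \ge\ p\,\Xi(M_0)-M_0 .
\]
A suitable $M_0$ brings the right side arbitrarily close to $D(p)$.
\end{theorem}

\begin{remark}[Relation to the fixed point]
$D(\lambda)$ lies between the largest solutions of $M=\frac\lambda2\Xi(M)$ and of $M=\lambda\Xi(M)$. With personal models $\Xi(M)=a(M)\sum_i1/\bar c_i$, and $M=\Xi(M)$ is the equation for the total contribution in~\cite{kgj} when no agent can train alone.
\end{remark}

\begin{remark}[Degrading rarely]
Suppose the best pooled model has a profile that is non-decreasing in $M$. Whenever the target is met, the server may release that model with probability $1-\alpha$ and $x^Y$ with probability $\alpha$. With quotas scaled by $\alpha$, the same proof gives the guarantee $D(\alpha p)$.
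\end{remark}

\section{Free-Riding Beyond the Box}\label{sec:main}

The box mechanism looks wasteful. With identical agents and one model it asks for data from a single agent. We first show that one can do much better under an exactly known product prior, and then that this advantage is fragile.

\subsection{Known participation rates}

Say that agent $i$ is \emph{available} if $c_i=\bar c_i$ and \emph{unavailable} if $c_i=\infty$. The priors in this section use only these two types, and $X$ denotes the set of available agents.

\begin{proposition}[Independent agents]\label{prop:rad}
In a saturated environment, let the agents be available independently with probability $p$. The maximum of $\E M$ over all mechanisms and Bayes--Nash equilibria is
\[
\frac1{1-p}\ \E\max_{x\in\cA}\ \sum_i\big(\one\{i\in X\}-p\big)\frac{x_i}{\bar c_i}.
\]
\end{proposition}

For $p=1/2$ and unit costs this is the Rademacher complexity $\E\max_{x\in\cA}\sum_i\sigma_ix_i$. For identical agents with $a\equiv1$ it is of order $\sqrt n$, although $\Xi=1$. The optimal mechanism releases the model only if more than half of the agents are available. Everyone is then pivotal with probability about $1/\sqrt n$, because the server knows where to put the threshold.

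\subsection{Uncertain participation rates}

\begin{definition}[Uncertain rates]
Let $\eta\in(0,1]$ with $pe^\eta<1$. A prior is \emph{$\eta$-uncertain} if it has the following form. A vector $q\in[pe^{-\eta},pe^{\eta}]^n$ with $\E q_i=p$ is drawn, and nobody observes it. Each agent $i$ is then available independently with probability $q_i$.
\end{definition}

Such a prior is admissible and has the same marginals as the one in Proposition~\ref{prop:rad}. One may think of $\eta=0.01$.

\begin{theorem}[Near-optimality of the box mechanism]\label{thm:main}
Fix any environment, any $\bar c_1,\dots,\bar c_n$, and $p,\eta$ as above. Let $N=\max\{n,1/\eta,\sum_i1/\bar c_i\}$. For each of the following bounds, there is an $\eta$-uncertain prior under which every Bayes--Nash equilibrium of every mechanism satisfies it:
\begin{align*}
\text{(a)}\quad&\E M\le\frac{C\log^4n}{\eta}\ \Xi(\infty),&
\text{(b)}\quad&\E M\le D\Big(\frac{C\log^5N}{\eta}\Big)+\frac CN .
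\end{align*}
\end{theorem}

The mechanism may be designed with full knowledge of the prior, and the server may pick its favorite equilibrium. Part (a) matches Theorem~\ref{thm:box} in saturated environments. Part (b) also accounts for the fact that less data leaves the server with less to offer.

The proof has three steps. First, an agent contributes at most what her availability does for her own accuracy. Summed over agents, these influences form the divergence of the expected profile with respect to the logarithms of the rates. Second, the average divergence of a vector field with values in $K$ over a region $A$ is controlled by how fast the volume of $A+tK$ grows with $t$. So the log-rates should be drawn from a region that grows slowly, yet is narrow in every coordinate. The third step shows that such a region exists. Write $Q=[0,1]^n$, and let $\cN(K,\e)$ be the least number of closed axis-parallel cubes of side $\e$ that cover $K$.

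\begin{lemma}[A slowly growing body]\label{lem:body}
Let $K\subseteq Q$ be nonempty, compact and convex, with $\ln\cN(K,\e)\le H/\e$ for $\frac1{2n}\le\e\le1$. Put $\ell=\lceil\log_2n\rceil$ and $G=(\ell+1)(2\ell H+1)$. There is a convex body $A$ of positive volume, contained in a translate of $Q$, such that
\[
\vol(A+tK)\le e^{Gt}\vol(A)\qquad\text{for all }t\ge0 .
\]
\end{lemma}

The body is a Minkowski sum of magnified pieces of $K$, one for each dyadic scale, chosen to maximize the volume of the sum. Informally, it makes the server unsure about participation in exactly those directions in which the server is able to react. If $K$ has no large box then $H$ is small, by~\cite{abch}.

The logarithmic loss in Theorem~\ref{thm:main} cannot be removed entirely.

\begin{proposition}[One logarithm is necessary]\label{prop:log}
Consider the saturated environment $\cA=\{x\in Q:\sum_{i<n}|x_{i+1}-x_i|\le1\}$ with all $\bar c_i=1$. Then $\Xi\le2$, but some mechanism guarantees $\E M\ge p\log n/C$ in the sense of Theorem~\ref{thm:box}.
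\end{proposition}

\begin{remark}[Scope of the impossibility]\label{rem:scope}
Theorem~\ref{thm:main} needs less than the model assumes.
(i) If it matters whose data is collected, the theorem applies with $\cA(M)$ the closed convex hull of all profiles achievable from at most $M$ points.
(ii) If an agent also gains privately from the points she hands in, by at most $\bar c_i/2$ per point, only the constant $C$ changes.
(iii) Replacing the cost $\infty$ by a finite high cost $c^{H}$ adds at most $2n/((1-pe^\eta)c^{H})$ to each bound.
\end{remark}

\section{Computing the Shaping Capacity}\label{sec:examples}

\subsection{Capacity as discrepancy}

For a fixed $M$ and $t\in\R^n$, let $\|t\|=\max_{x,x'\in\cA(M)}\sum_it_i(x_i-x_i')/\bar c_i$. The hereditary discrepancy is
\[
\hd(M)=\max_{S\subseteq[n]}\ \min_{\chi\in\{-1,1\}^S}\|\chi\| ,
\]
where $\chi$ is extended by zero outside $S$. It is small when every group of agents can be split into two teams such that no release favors one team much over the other.

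\begin{proposition}[Boxes and balanced splits]\label{prop:disc}
$\Xi(M)\le\hd(M)\le C\log^3n\cdot\Xi(M)$.
\end{proposition}

In a saturated environment, then, known rates let the server collect the imbalance of a \emph{random} split of the agents. Uncertain rates leave it, up to logarithms, with the imbalance of the \emph{best} split of the hardest group.

\subsection{Consequences for a single model}

From now on all $\bar c_i$ equal $\bar c$. No agent of this cost contributes more than $1/\bar c$ in expectation, so we call this one agent's worth of data.

\begin{corollary}[Free-riding under label skew]\label{cor:mix}
Suppose that everyone receives the same model, that $x_i$ is its expected accuracy on agent $i$'s distribution, and that these distributions are mixtures of $d$ fixed components. Under some $\eta$-uncertain prior, every Bayes--Nash equilibrium of every mechanism has $\E M\le33d/(\eta\bar c)$.
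\end{corollary}

The case $d=1$ shows that catastrophic free-riding persists, up to a constant, under every single-model mechanism. The order $d/\bar c$ is attained in the saturated environment where $d$ equal groups can be served separately. In that environment Proposition~\ref{prop:rad} would promise order $\sqrt{nd}/\bar c$.

\begin{example}[Covariate shift, continued]
In Example~\ref{ex:gate}, Proposition~\ref{prop:disc} shows that $\Xi(M)$ is within a factor $C\log^3n$ of
\[
\frac{a(M)}{\bar c}\ \max_S\min_{\chi\in\{-1,1\}^S}\Big\|\sum_{i\in S}\chi_iP_i\Big\|_1 .
\]
Heterogeneity helps to the extent that some group cannot be divided into two teams with the same pooled inputs.
\end{example}

\begin{example}[Smoothly varying tasks]
Place the agents at the points $z_i$ of a regular grid in $[0,1]^d$, for fixed $d$, and let $\cA$ be the set of $1$-Lipschitz profiles in $Q$. In any box, $\gamma_i+\gamma_j\le2\|z_i-z_j\|_2$ for $i\ne j$. So the open balls of radius $\gamma_i/2$ around the $z_i$ are disjoint, and $\sum_i\gamma_i^d=O(1)$. H\"older's inequality gives $\Xi=O(n^{1-1/d}/\bar c)$, and the box $[0,n^{-1/d}]^n$ attains this order. The best guarantee is $n^{1-1/d}$ agents' worth of data, up to logarithms.
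\end{example}

\begin{remark}[Minimum viability]
Let $\cA(M)=a(M)\cA_0$, so that $\Xi(M)=a(M)\Xi_0$, and take the curve $a(M)=\max(0,a_{opt}-2\sqrt{k/M})$ of~\cite{kgj}. Then $D(\lambda)>0$ exactly when $\lambda\Xi_0>27k/a_{opt}^3$. Thus the box mechanism gets a task of difficulty $k$ started if $p\,\Xi_0$ exceeds this threshold. If $\Xi_0$ is below it by a factor $C\eta^{-1}\log^5N$, no mechanism guarantees more than $C/N$ expected data points.
\end{remark}

\section{Discussion}

Accuracy shaping was introduced as one way to prevent free-riding. In our model it is, up to logarithmic factors, as good as any way that tolerates slight uncertainty about participation. A designer who wants substantially more data has to enlarge the set of achievable profiles, for instance by personalizing the model or by recruiting agents whose tasks can be served separately. A more elaborate mechanism will not do.

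Several questions remain. In saturated environments the worst-case advantage over the box mechanism lies between orders $\log n$ and $\log^4n$, and we do not know the exponent. In general our gap is a factor in the costs, which near the viability threshold can be the difference between some data and none. The box mechanism needs the server to know the environment, and needs contributions to be verified and interchangeable. We also give no efficient algorithm for finding the best box.

\appendix
\part*{Appendix}

\section{Proofs from Section~\ref{sec:box} (Accuracy Shaping on a Box)}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
The mechanism is feasible, since it releases $x^Y\in\cA(M_0)$ only when $M\ge M_0$. Fix $i\in S$ with $c_i\le\bar c_i$, and fix the choices of the others. Her quota costs her $c_i\gamma_i/\bar c_i\le\gamma_i$. If the target is met without her, pledging raises her accuracy by $\gamma_i$. If it is met only with her, pledging raises her accuracy from $0$ to $b_i+\gamma_i\ge\gamma_i$. If it is missed even with her, pledging changes nothing. So pledging is weakly dominant.

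Let $Z=\sum_{i\in Y}\gamma_i/\bar c_i$. By~\eqref{eq:adm}, $\E Z\ge p\,\Xi(M_0)$. The data collected is $M=Z\,\one\{Z\ge M_0\}\ge Z-M_0$.
\end{proof}

\section{Proofs from Section~\ref{sec:main} (Free-Riding Beyond the Box)}

Write $Wx=(x_i/\bar c_i)_{i\le n}$ for a profile measured in units of data. For a distribution $\mu$ on subsets of $[n]$ and a map $w$ from subsets to $\R^n$, define the total influence
\[
I_\mu(w)=\sum_i\sum_{X\ni i}\mu(X)\big(w_i(X)-w_i(X\setminus i)\big).
\]

\subsection{Contributions are bounded by influence}

\begin{lemma}\label{lem:inf}
Let the available set have a law $\mu$ of full support. Fix a Bayes--Nash equilibrium of any mechanism, and let $w(X)=\E[Wx\mid X]$. Then $\E M\le I_\mu(w)$.
\end{lemma}

\begin{proof}
Let $m_i(X)=\E[m_i\mid X]$. An available agent $i$ can play the equilibrium strategy of her unavailable type. When the available set is $X\ni i$, this produces the equilibrium outcome of $X\setminus i$. The deviation is not profitable. Dividing her utility by $\bar c_i$, we get
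\begin{equation}\label{eq:imitate}
\sum_{X\ni i}\mu(X)\big(w_i(X)-m_i(X)\big)\ \ge\ \sum_{X\ni i}\mu(X)\big(w_i(X\setminus i)-m_i(X\setminus i)\big).
\end{equation}
An unavailable agent can secure a nonnegative utility, so she contributes nothing almost surely. By full support, $m_i(X)=0$ whenever $i\notin X$. Rearrange~\eqref{eq:imitate} and sum over $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rad}]
For the product law, conditioning on $X\setminus i$ in the $i$th term gives
\[
I_\mu(w)=\frac1{1-p}\,\E\sum_i(\one\{i\in X\}-p)\,w_i(X).
\]
Since $w(X)\in W\cA$, Lemma~\ref{lem:inf} gives the upper bound.

Conversely, let the agents report their availability, and on the report $X$ release a maximizer $x(X)$ of the expression in the proposition. Adding the optimality conditions at $X$ and at $X\setminus i$ gives $x_i(X)\ge x_i(X\setminus i)$. Charge $m_i=(x_i(X)-x_i(X\setminus i))/\bar c_i$ to each $i\in X$, and nothing to the others. An available agent is indifferent between her two reports. An unavailable agent who misreports gains accuracy only when she is charged. So truthful reporting is an equilibrium, and it attains the bound.
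\end{proof}

\subsection{The slowly growing body}

We use the following standard properties of mixed volumes~\cite[Sections 5.1 and 7.2]{schneider}.

\begin{fact}\label{fact:mixed}
Let $A\subseteq\R^n$ be a convex body of positive volume. For nonempty compact convex $B$, put $g(B)=nV(A,\dots,A,B)/\vol(A)$. Then $g$ is nonnegative, monotone under inclusion, translation invariant, and linear under Minkowski combinations with nonnegative coefficients. Moreover $g(A)=n$, and
\begin{align}
\frac{d}{dt}\Big|_{t=0^+}\vol\big((1-t)A+tB\big)&=(g(B)-n)\vol(A),\label{eq:deriv}\\
\vol(B)\le(g(B)/n)^n\vol(A)&\le e^{g(B)-n}\vol(A).\label{eq:mink}
\end{align}
\end{fact}
The first inequality in~\eqref{eq:mink} is Minkowski's first inequality, and the second is $y\le e^{y-1}$.

\begin{proof}[Proof of Lemma~\ref{lem:body}]
For $0\le k\le\ell$, let $\cF_k$ be the family of nonempty compact convex subsets of $K$ with sup-norm diameter at most $2^{-k}$. Each member lies in a cube of side $2^{-k}$. The family is compact in the Hausdorff metric by Blaschke's selection theorem. Because $K$ is convex, it is closed under Minkowski convex combinations.

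Let $s=1/(\ell+1)$. Choose $F_k\in\cF_k$ for $0\le k<\ell$ to maximize the volume of
\[
A=sQ+\sum_{k=0}^{\ell-1}s2^kF_k .
\]
The maximum exists because volume and Minkowski addition are continuous on compact convex sets. The body $A$ has positive volume and lies in a cube of side $(\ell+1)s=1$. Let $g$ be as in Fact~\ref{fact:mixed}, and put $g_k=\sup_{F\in\cF_k}g(F)$. For $k<\ell$, let $A_k(F)$ be the sum obtained from $A$ by replacing $F_k$ with $F$. By linearity,
\begin{equation}\label{eq:swap}
g(A_k(F))-n=s2^k\big(g(F)-g(F_k)\big).
\end{equation}

\emph{Step 1: $g(F_k)=g_k$ for $k<\ell$.} Let $F\in\cF_k$ and $t\in[0,1]$. Since all summands are convex,
\[
(1-t)A+tA_k(F)=A_k\big((1-t)F_k+tF\big).
\]
This set is a competitor in the maximization, so its volume is at most $\vol(A)$. By~\eqref{eq:deriv} and~\eqref{eq:swap}, $g(F)\le g(F_k)$.

\emph{Step 2: $g_k-g_{k+1}\le2H/s$ for $k<\ell$.} Since $2^{-k-1}\ge\frac1{2n}$, we can cover $K$ by at most $\exp(2^{k+1}H)$ cubes of side $2^{-k-1}$. Their nonempty intersections $F$ with $F_k$ belong to $\cF_{k+1}$, and the corresponding sets $A_k(F)$ cover $A$. By~\eqref{eq:mink}, \eqref{eq:swap} and Step~1,
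\[
\vol(A)\le\sum_F\vol(A_k(F))\le\exp\big(2^{k+1}H+s2^k(g_{k+1}-g_k)\big)\vol(A).
\]
The exponent must be nonnegative, which proves the step.

\emph{Step 3: conclusion.} We have $s\,g(Q)\le g(A)=n$, so $g_\ell\le2^{-\ell}g(Q)\le1/s$. As $K\in\cF_0$, summing Step~2 gives $g(K)\le g_0\le(2\ell H+1)/s=G$. Finally, apply~\eqref{eq:mink} to $B=A+tK$, for which $g(B)-n=t\,g(K)$.
\end{proof}

\subsection{From a body to a prior}

The next lemma lets the size of $w(X)$ vary with $X$. We need this because a mechanism can offer more in the states where it collects more.

\begin{lemma}\label{lem:prior}
Let $K\subseteq Q$ be compact and convex with $0\in K$. Let $A$ be a convex body of positive volume in a translate of $Q$, with $\vol(A+2K)\le e^{2G}\vol(A)$. Let $\beta\ge\max\{4G,1\}$. There is an $\eta$-uncertain prior $\mu$ such that, whenever $\xi(X)\ge0$ and $w(X)\in\xi(X)K$ for all $X$,
\[
I_\mu(w)\le\frac3\eta\Big(\beta\,\E_\mu\xi+3e^{-\beta/4}\max_X\xi(X)\Big).
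\]
\end{lemma}

\begin{proof}
Since $0\in K$, the sets $A+tK$ increase with $t$. Let $\pi$ be the probability measure with density
\[
\frac1Z\int_0^1e^{-\beta t}\,\one\{y\in A+tK\}\,dt .
\]
Its normalizing constant satisfies $Z\ge\vol(A)(1-e^{-\beta})/\beta\ge\vol(A)/(2\beta)$. Let $\nu$ be $e^{-\beta}/Z$ times Lebesgue measure on $A+2K$. Its total mass is at most $2\beta e^{2G-\beta}\le2\beta e^{-\beta/2}\le3e^{-\beta/4}$.

We claim that for every $u\in K$ and every smooth $\varphi$ on $\R^n$ that is nonnegative on $A+2K$,
\begin{equation}\label{eq:ibp}
\int\langle\nabla\varphi,u\rangle\,d\pi\le\beta\int\varphi\,d\pi+\int\varphi\,d\nu .
\end{equation}
Put $\Phi(t)=\int_{A+tK}\varphi$, which is nonnegative and non-decreasing on $[0,2]$. For $0<\tau\le1$ we have $A+tK+\tau u\subseteq A+(t+\tau)K$. Therefore
\begin{align*}
\int\varphi(y+\tau u)\,d\pi(y)&\le\frac1Z\int_0^1e^{-\beta t}\Phi(t+\tau)\,dt
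=\frac{e^{\beta\tau}}Z\int_\tau^{1+\tau}e^{-\beta t}\Phi(t)\,dt\\
&\le e^{\beta\tau}\Big(\int\varphi\,d\pi+\tau\int\varphi\,d\nu\Big).
\end{align*}
Subtracting $\int\varphi\,d\pi$, dividing by $\tau$ and letting $\tau\to0$ proves~\eqref{eq:ibp}.

Now define the rates
\[
q_i(y)=\frac{p\,e^{\eta y_i/3}}{\int e^{\eta y_i'/3}\,d\pi(y')} .
\]
They have mean $p$ under $\pi$. The set $A+2K$ contains the support of $\pi$ and lies in a cube of side $3$, so $q_i(y)\in[pe^{-\eta},pe^\eta]\subset(0,1)$ on $A+2K$. Let
\[
P_y(X)=\prod_{i\in X}q_i(y)\prod_{i\notin X}(1-q_i(y)),\qquad\mu(X)=\int P_y(X)\,d\pi(y).
\]
Then $\mu$ is $\eta$-uncertain. The rate $q_i$ depends only on $y_i$, and $\partial q_i/\partial y_i=\eta q_i/3$. Hence
\[
\sum_X\frac{\partial P_y(X)}{\partial y_i}\,w_i(X)=\frac\eta3\sum_{X\ni i}P_y(X)\big(w_i(X)-w_i(X\setminus i)\big).
\]
Sum over $i$ and integrate against $\pi$. Then apply~\eqref{eq:ibp} for each $X$, with $\varphi(y)=P_y(X)$ and with $u\in K$ such that $w(X)=\xi(X)u$:
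\[
\frac\eta3I_\mu(w)=\sum_X\int\langle\nabla_yP_y(X),w(X)\rangle\,d\pi
\le\sum_X\xi(X)\Big(\beta\mu(X)+\int P_y(X)\,d\nu\Big).
\]
The last integrals are nonnegative and sum to the mass of $\nu$, which finishes the proof.
\end{proof}

\subsection{From capacity to entropy}

A set $B\subseteq\R^n$ \emph{$t$-shatters} $S\subseteq[n]$ if there is $b\in\R^S$ such that, for every $Y\subseteq S$, some $f^Y\in B$ has $f_i^Y\ge b_i+t$ on $Y$ and $f_i^Y\le b_i$ on $S\setminus Y$. Let $v(B,t)$ be the largest size of a $t$-shattered set.

\begin{fact}[\citet{abch}]\label{fact:abch}
There are absolute constants $C,\kappa>0$ such that for all $B\subseteq Q$ and $0<\e\le1$,
\[
\ln\cN(B,\e)\le C\big(1+v(B,\kappa\e)\big)\log^2(2n/\e).
\]
\end{fact}

\begin{lemma}\label{lem:entropy}
For $\xi>0$, let $B_\xi$ be the union of $\{0\}$ and the sets $\xi^{-1}W\cA(M)$ over all $M$ with $\Xi(M)\le\xi$. Then $B_\xi$ is a convex subset of $Q$, and $\ln\cN(B_\xi,\e)\le C\e^{-1}\log^2n$ for $\frac1{4n}\le\e\le1$.
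\end{lemma}

\begin{proof}
The union is nested, hence convex. If $x\in\cA(M)$, the profiles $0$ and $x$ give a box on $\{i\}$ with side $x_i$. So $x_i/\bar c_i\le\Xi(M)$, and $B_\xi\subseteq Q$.

Suppose $B_\xi$ $t$-shatters a nonempty set $S$. The finitely many witnesses $f^Y$ lie in a single set $\xi^{-1}W\cA(M)$ with $\Xi(M)\le\xi$. We claim that the convex hull of their restrictions to $S$ contains $\prod_{i\in S}[b_i,b_i+t]$. Otherwise there are a point $z$ of this cube and $\lambda\in\R^S$ with $\sum_{i\in S}\lambda_i(f^Y_i-z_i)<0$ for all $Y$. This fails for $Y=\{i:\lambda_i>0\}$, where every term is nonnegative.

So $\cA(M)$ has a box with sides $\gamma_i=t\xi\bar c_i$, and $t\xi|S|\le\Xi(M)\le\xi$. Thus $v(B_\xi,t)\le1/t$, and Fact~\ref{fact:abch} gives the bound.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $\eta$-uncertain prior has full support, so Lemma~\ref{lem:inf} applies to it. The priors below depend only on the environment, the $\bar c_i$, $p$ and $\eta$.

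\emph{(a)} If $\Xi(\infty)=0$ then every profile is $0$, and Lemma~\ref{lem:inf} gives $\E M=0$. Otherwise let $K$ be the closure of $B_{\Xi(\infty)}$. By Lemma~\ref{lem:entropy}, Lemma~\ref{lem:body} applies with $H=C\log^2n$, so $1\le G\le C\log^4n$. Take the prior of Lemma~\ref{lem:prior} with $\beta=4G$. In any equilibrium $w(X)\in\Xi(\infty)K$, and so $\E M\le\frac3\eta(4G+3)\,\Xi(\infty)$.

\emph{(b)} Let $J=\lceil4\log_2N\rceil$ and $r=2J+1$. Let $K$ be the closed convex hull of the $r$ sets $B_{2^j}$ with $-J\le j\le J$.

We first bound its entropy for $\frac1{2n}\le\e\le1$. A point of the convex hull has the form $\sum_j\lambda_jy_j$, with $y_j\in B_{2^j}$ and $\lambda$ a probability vector. Cover each $B_{2^j}$ by cubes of side $\e/2$, whose centers we may take in $Q$. Replace each $y_j$ by the center of its cube, and round each $\lambda_j$ down to a multiple of $\e/(4r)$. Each of the two operations moves the point by at most $\e/4$ in the sup norm. By Lemma~\ref{lem:entropy},
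\[
\ln\cN(K,\e)\le r\Big(\frac{C\log^2n}\e+\ln\Big(1+\frac{4r}\e\Big)\Big)\le\frac{C\log^3N}\e .
\]
Lemma~\ref{lem:body} thus gives $G\le C\log^5N$. Take the prior of Lemma~\ref{lem:prior} with $\beta=4G+28\ln N$.

Fix a mechanism and an equilibrium. For a realized outcome $(M,x)$, let $\psi$ be the smallest of $2^{-J},\dots,2^J$ that is at least $\Xi(M)$. It exists because $\Xi(M)\le N$. Then
\[
Wx\in\psi K,\qquad\psi\le2\Xi(M)+N^{-4},\qquad\psi\le2N^4 .
\]
Put $\xi(X)=\E[\psi\mid X]$. As $K$ is compact and convex, $w(X)\in\xi(X)K$. Lemmas~\ref{lem:inf} and~\ref{lem:prior} give
\[
\E M\le\frac3\eta\Big(2\beta\,\E\,\Xi(M)+\beta N^{-4}+6N^{-3}\Big)\le L\,\E\,\Xi(M)+\frac CN,\qquad L=\frac{6\beta}\eta ,
\]
where we used $1/\eta\le N$. In particular $\E M$ is finite, and
\[
\E M=2\,\E M-\E M\le\E\big[2L\,\Xi(M)-M\big]+\frac{2C}N\le D(2L)+\frac{2C}N .
\]
Since $D$ is non-decreasing and $2L\le C\eta^{-1}\log^5N$, the claim follows.
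\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:scope}]
For (i), the upper bounds use only that $x\in\cA(M)$. For (ii), the net cost of a point is at least $\bar c_i/2$, so Lemma~\ref{lem:inf} holds with $2I_\mu(w)$ on the right.

For (iii), let $h_i=\E[m_i\one\{i\notin X\}]$ and $\bar q=pe^\eta$. The high-cost type can secure a nonnegative utility, so $h_i\le1/c^H$. For $X\ni i$ we have $\mu(X)\le\frac{\bar q}{1-\bar q}\,\mu(X\setminus i)$, so the terms $m_i(X\setminus i)$ in~\eqref{eq:imitate} contribute at most $\frac{\bar q}{1-\bar q}h_i$. Adding $h_i$ itself, Lemma~\ref{lem:inf} holds with the extra term $n/((1-\bar q)c^H)$. The last step of the proof of (b) doubles it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
A box on one agent has side at most $1$. For a box on $i_1<\dots<i_k$ with $k\ge2$, take the two profiles $x^Y$ in which $Y$ consists of alternate elements. Their difference has total variation at least $\sum_{j<k}(\gamma_{i_j}+\gamma_{i_{j+1}})\ge\sum_j\gamma_{i_j}$, and at most $2$. So $\Xi\le2$.

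Let $T$ be the $n\times n$ matrix with $T_{lj}=1/(j-l+\frac12)$. It is a section of a Toeplitz operator whose symbol has modulus $\pi$, so its spectral norm is at most $\pi$ (Hilbert's inequality). If the set $Y$ pledges, release
\[
x_i(Y)=\frac12+\frac1{2\pi n}\sum_{l\le i}(T\one_Y)_l .
\]
Since $\|T\one_Y\|_1\le\sqrt n\,\|T\one_Y\|_2\le\pi n$, we have $x(Y)\in\cA$. Whatever the others do, pledging raises $x_i$ by
\[
\delta_i=\frac1{2\pi n}\sum_{k=0}^{i-1}\frac1{k+1/2}\ge\frac{\ln(i+1)}{2\pi n}.
\]
With quota $\delta_i$, pledging is weakly dominant when $c_i\le1$. Hence $\E M\ge p\sum_i\delta_i\ge p\log n/C$.
\end{proof}

\section{Proofs from Section~\ref{sec:examples} (Computing the Shaping Capacity)}

We use two published results. The first is the Bourgain--Milman inequality~\cite{bm}: every origin-symmetric convex body $B\subseteq\R^k$ and its polar satisfy $\vol(B)\vol(B^\circ)\ge(Ck)^{-k}$.

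The second is a partial coloring theorem~\cite[Theorem 6]{rr}. For every $\alpha>0$ there is $C_\alpha$ with the following property. If a symmetric convex set $P\subseteq\R^k$ has standard Gaussian measure at least $e^{-\alpha k}$ and $y\in[-1,1]^k$, then for some $t\in C_\alpha P$ the point $y+t$ lies in $[-1,1]^k$ and has at least $k/2$ coordinates equal to $\pm1$.

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Take a box on $S$ and any $\chi\in\{-1,1\}^S$, and let $Y=\{i:\chi_i=1\}$. The pair $x^Y,x^{S\setminus Y}$ shows that $\|\chi\|\ge\sum_{i\in S}\gamma_i/\bar c_i$. This proves the first inequality.

The second is trivial if $\Xi(M)=0$. Otherwise scale the costs so that $\Xi(M)=1$. Fix a set $U$ of $k\ge1$ agents, and let $K_U$ be the projection of $W\cA(M)$ onto $\R^U$. By Lemma~\ref{lem:entropy} there is $H$ with $1\le H\le C\log^2n$ such that $\ln\cN(K_U,\e)\le H/\e$ for all $\e\ge1/n$. (For $\e>1$ one cube suffices.)

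Take $\e=H/k$, and let $O$ be the unit ball of $\ell_1$ in $\R^U$. The set $K_U-K_U$ is covered by at most $e^{2k}$ translates of $[-\e,\e]^U\subseteq HO$. So the symmetric body $B=K_U-K_U+HO$ satisfies
\[
\vol(B)\le e^{2k}\vol(2HO)=e^{2k}\frac{(4H)^k}{k!}\le\Big(\frac{4e^3H}k\Big)^k .
\]
By the Bourgain--Milman inequality, the set
\[
P=HB^\circ=\{t\in\R^U:\|t\|+H\|t\|_\infty\le H\}
\]
has volume at least $C^{-k}$. It lies in $[-1,1]^U$, so its Gaussian measure is at least $e^{-\alpha k}$ for an absolute $\alpha$. By partial coloring, from any point of $[-1,1]^U$ we can bring half of the coordinates to $\pm1$ by a move $t$ with $\|t\|\le CH$, staying inside the cube.

Given $S$, start at $0\in\R^S$ and repeat this step, with $U$ the set of coordinates not yet equal to $\pm1$. After at most $1+\log_2n$ steps we reach $\chi\in\{-1,1\}^S$, and $\|\chi\|\le C\log^3n$ by the triangle inequality.
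\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
The profile of a model is a fixed linear function of its accuracies on the $d$ components. So the closure $K\subseteq Q$ of $\bigcup_M\cA(M)$ has dimension at most $d$. Mixed volumes with more than $d$ copies of $K$ vanish, so $t\mapsto\vol(\frac12Q+tK)$ is a polynomial of degree at most $d$ with nonnegative coefficients. For $A=\frac12Q+\frac12K\subseteq Q$ this gives
\[
\vol(A+2K)\le5^d\vol(A)\le e^{4d}\vol(A).
\]
Apply Lemmas~\ref{lem:inf} and~\ref{lem:prior} with $G=2d$, $\beta=8d$ and $\xi\equiv1/\bar c$. They give $\E M\le3(8d+3)/(\eta\bar c)\le33d/(\eta\bar c)$.
\end{proof}

\end{document}
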